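\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.2cm,bottom=2.2cm]{geometry}

\newcommand{\levy}{L\'{e}vy }
\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{\mathrm d}
\newcommand{\ii}{{\rm i}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ok}{{\overline \kappa}}
\newcommand{\uk}{{\underline \kappa}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{L\'evy-driven queues with formulas of Pollaczek--Khinchine type:\\ a characterization and new two-sided classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
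The transient transforms of a L\'evy-driven queue can be written in terms of ladder exponents, but these exponents are rarely known. We call the input \emph{solvable} if, for all exponential horizons and all service rates in some interval, the workload transform is a rational expression in finitely many fixed functions, as it is for the M/G/1 queue. We prove, for an arbitrary \levy process, that solvability is equivalent to a polynomial identity for the \levy exponent.

The identity has many new solutions. For every \levy measure of positive jumps with finite mean and every integer $N\ge2$, we construct negative jumps such that the stationary transform is a product of $N$ Pollaczek--Khinchine factors. At load $\varrho<1$ this queue is empty with probability $(1-\varrho)^N$, and its minimum workload has an explicit transform. We also determine the solvable stable inputs, and show that two-sided tempered stable, variance gamma and normal inverse Gaussian inputs are not solvable. Finally, answering a question of Ivanovs and Mandjes, we find all queues with finite mean workload whose conditioned minimum has the residual life distribution as its limit law.
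\end{abstract}

\section{Introduction}
This paper is concerned with the question which L\'evy-driven queues can be analyzed by means of finite formulas. The input is a \levy process $X_t,\,t\ge0$, with exponent
\[\varphi(\theta)=\log\e e^{-\theta X_1},\qquad\theta\in\ii\R,\]
and work is drained at rate $c$. With $X^c_t:=X_t-ct$, the \emph{workload} is
\[Q_t=X^c_t+Q_0\vee\Big(-\inf_{s\le t}X^c_s\Big),\qquad t\ge0.\]
The queue is called stable if $X^c_t\to-\infty$ a.s., and then $Q_0$ is given the stationary distribution. We write $\underline Q_t:=\inf_{s\le t}Q_s$, and let $\tau$ be the first time at which the queue is empty. An independent exponential time with rate $q$ is denoted by $e_q$.

Let $\ok$ and $\uk$ be the exponents of the ascending and descending ladder processes of $X^c$, and put $K_+(q,c,\theta):=\ok(q,\theta)/\ok(q,0)$. Then $1/K_+$ is the transform of the workload at time $e_q$ in an initially empty queue. Ivanovs and Mandjes \cite{IM} expressed a range of transient quantities of the stationary queue through $\ok$ and $\uk$. In particular, they complemented the first, classical, of the identities
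\begin{equation}\label{eq:IM}
\e e^{-\theta Q_0}=\frac1{K_+(0,c,\theta)},\qquad \e e^{-\theta\underline Q_{e_q}}=\frac{K_+(q,c,\theta)}{K_+(0,c,\theta)}
\end{equation}
by the second, thereby extending the one-sided results of \cite{DKM}.

Such identities are only as explicit as $K_+$ is. For the M/G/1 queue, $K_+$ is a rational function of $\theta$ and $\varphi(\theta)$, with coefficients involving one root of $c\theta+\varphi(\theta)=q$; see \cite{DM}. We take this structure as a definition, while allowing any functions in the role of $\varphi$ and any coefficients.

\begin{definition}
The process $X$ is \emph{solvable} if there are a non-empty open interval $I$ and finitely many functions $b_1,\dots,b_k$, meromorphic in $\Re\theta>0$, such that $K_+(q,c,\cdot)$ is a rational function of $b_1,\dots,b_k$ for every $q>0$ and $c\in I$.
\end{definition}

The rational function may depend on $(q,c)$ in any way. The definition does not cover integrals, infinite products, or non-rational functions in which $\theta$ and $(q,c)$ are mixed, and our negative results say nothing about those.

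To our knowledge, finite formulas valid for all $q$ and $c$ have been available only when the jumps in one direction are absent or have a rational transform \cite{LM}. For strictly stable processes without drift, Doney \cite{Doney} found finite products on a dense set of parameters, and Kuznetsov \cite{Kuz} treated the general case using the double gamma function. Other classes lead to infinite products \cite{KKP,KP} or integrals \cite{Kwa}. It is noted in \cite{KP} that no explicit factorization has been found for variance gamma or tempered stable processes.

We have two main results. Theorem~\ref{thm:main} characterizes the solvable inputs among all \levy processes; no moments, densities or analyticity of $\varphi$ are assumed. The solvable inputs turn out to form a hierarchy, of which the class of \cite{LM} is exactly the first level. Theorem~\ref{thm:PK} shows that the higher levels contain queues with an \emph{arbitrary} service time distribution of finite mean, provided that the negative jumps are matched to it. For instance, let the positive jumps have \levy measure $\Pi$ with $m=\int y\,\Pi(\D y)<2c$, let the negative jumps have \levy density
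\[\frac1{2\pi}\int_0^\infty\Big(\frac y{|x|}\Big)^{3/2}\frac{\Pi(\D y)}{|x|+y},\qquad x<0,\]
and let $X$ be the sum of its jumps. With Dawson's integral $F(x)=e^{-x^2}\int_0^xe^{s^2}\D s$ we find
\begin{equation}\label{eq:two}
\e e^{-\theta Q_0}=\frac{(c-m/2)^2\,\theta^2}{\Big(c\theta-\frac12\int(1-e^{-\theta y})\Pi(\D y)\Big)^2+\frac1\pi\Big(\int\big(\sqrt{\theta y}-F(\sqrt{\theta y})\big)\Pi(\D y)\Big)^2}.
\end{equation}

Section~\ref{sec:prelim} collects preliminaries. The characterization is proved in Section~\ref{sec:solvable}, and the new queues are constructed in Section~\ref{sec:PK}. In Section~\ref{sec:standard} we apply the criterion to the usual parametric models. Section~\ref{sec:residual} determines when the residual life formula of \cite{IM} holds, and ends with some open problems.

\section{Preliminaries}\label{sec:prelim}
Let $\C_\pm:=\{\theta:\pm\Re\theta>0\}$; by \emph{the axis} we mean $\ii\R$. We denote by $\A_\pm$ the algebra of functions that are continuous and of at most polynomial growth on $\overline\C_\pm$, and holomorphic in $\C_\pm$. Two classical facts are used repeatedly. If a function in $\A_+$ and a function in $\A_-$ agree on the axis, then they are the same polynomial (Morera and Liouville). A non-zero function in $\A_\pm$ vanishes only on a closed null subset of the axis (F.\ and M.\ Riesz).

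We need the Wiener--Hopf factorization in the following form, see \cite[Ch.\ VI]{Ber}. For $\Re q>0$ and $\theta\in\overline\C_\pm$, respectively,
\begin{align}
K_+(q,c,\theta)&=\exp\int_0^\infty\frac{e^{-qt}}t\,\e\big(1-e^{-\theta X^c_t};X_t^c>0\big)\D t,\label{eq:Kplus}\\
K_-(q,c,\theta)&:=q\,\frac{\uk(q,-\theta)}{\uk(q,0)}=q\exp\int_0^\infty\frac{e^{-qt}}t\,\e\big(1-e^{-\theta X^c_t};X_t^c<0\big)\D t,\nonumber
\end{align}
and on the axis
\begin{equation}\label{eq:WH}
K_+(q,c,\theta)K_-(q,c,\theta)=q-c\theta-\varphi(\theta).
\end{equation}
Being the Laplace exponent of a bivariate subordinator, $\ok(q,\theta)$ grows at most linearly in $\theta$ and has real part at least $\ok(\Re q,0)>0$. The same is true of $\uk$. Hence both $K_\pm(q,c,\cdot)$ and $1/K_\pm(q,c,\cdot)$ belong to $\A_\pm$.

The next lemma is standard linear algebra; its last part is the classical theorem on separately rational functions.

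\begin{lemma}\label{lem:lin}
Let $f_1(s,x),\dots,f_n(s,x)$ be complex functions on a product of two sets.
\begin{itemize}
\item[(a)] For given $s$, the functions $f_i(s,\cdot)$ are linearly dependent if and only if $\det[f_i(s,x_j)]=0$ for all $x_1,\dots,x_n$.
\item[(b)] If they are dependent for every $s$, then $\sum_ia_i(s)f_i(s,x)=0$ identically, where the $a_i$ are polynomials in finitely many of the functions $f_j(\cdot,x_k)$ and do not all vanish identically.
\item[(c)] A holomorphic function on a bidisc that is rational of bounded degree in each variable separately is rational.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is elementary. For (b), let $r<n$ be the largest size of a minor of $[f_i(s,x_j)]$ that is non-zero for some $s$. Border this minor by one more function and a variable point $x$. The resulting determinant vanishes identically, and expanding it gives the relation. For (c), apply (b) to the functions $x^i$ and $x^ig(s,x)$, with $i$ up to the degree bound. The coefficients are polynomials in the functions $g(\cdot,x_k)$, and so are rational in $s$.
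\end{proof}

\section{Solvable queues}\label{sec:solvable}
In the one-sided case the Wiener--Hopf factors are found by extending $\varphi$ to a half-plane and removing a zero of $q-c\theta-\varphi(\theta)$; in \cite{LM} finitely many zeros and poles are removed. In this section we show that there is just one further possibility: it may be necessary to multiply by finitely many similar factors before an extension exists.

\subsection{The characterization}
\begin{theorem}\label{thm:main}
A \levy process $X$ is solvable if and only if there are $\eps\in\{1,-1\}$ and non-zero polynomials $A_\pm(p,\theta)$ in the variable $p$, with coefficients in $\A_\pm$, such that
\begin{equation}\label{eq:F}
A_+(p,\theta)=\big(p-\varphi(\theta)\big)^{\eps}A_-(p,\theta),\qquad\theta\in\ii\R.
\end{equation}
If \eqref{eq:F} holds, then for all $c\in\R$ and $q>0$, and also for $q=0$ if the queue is stable,
\begin{equation}\label{eq:T}
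T_{q,c}(\theta):=A_+(q-c\theta,\theta)\,K_+(q,c,\theta)^{-\eps}
\end{equation}
is a polynomial in $\theta$. It is non-zero when $A_\pm$ are chosen of minimal degree. For $q>0$ its zeros in $\overline\C_\pm$ are those of $A_\pm(q-c\theta,\theta)$.
\end{theorem}

Since $K_+(q,c,0)=1$, this determines $K_+$ from finitely many roots, and $K_-$ follows from \eqref{eq:WH}. By \eqref{eq:IM}, for stable queues we could equally have defined solvability through the transforms of $Q_0$ and $\underline Q_{e_q}$.

\begin{proof}[Proof that \eqref{eq:F} is sufficient]
Let $q>0$. By \eqref{eq:WH} and \eqref{eq:F}, the function $T_{q,c}\in\A_+$ agrees on the axis with $A_-(q-c\theta,\theta)K_-(q,c,\theta)^\eps\in\A_-$. It is therefore a polynomial, and it has the stated zeros because $K_\pm$ do not vanish. By \eqref{eq:T} its degree is bounded uniformly in $q$, so for a stable queue the limit as $q\downarrow0$ is a polynomial too.

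Suppose that $A_+(q-c\theta,\theta)\equiv0$. As $q-c\theta-\varphi(\theta)$ is non-zero on some interval of the axis, also $A_-(q-c\theta,\theta)\equiv0$. Both polynomials can then be divided by $p-q+c\theta$, so their degrees were not minimal. For a minimal pair, \eqref{eq:T} thus expresses $K_+(q,c,\cdot)$ rationally through $\theta$ and the coefficients of $A_+$.
\end{proof}

\begin{remark}\label{rem:order}
Property \eqref{eq:F} is preserved when $X$ is replaced by $-X$. It is also preserved when a rational function $r$ is added to $\varphi$: replace $p$ by $p-r(\theta)$ and clear denominators. So drift, Brownian motion and phase-type jumps of either sign may always be added.

Call the smallest possible value of $\max(\deg A_+,\deg A_-)$ the \emph{order} of $X$. The leading coefficients of $A_\pm$ agree on the axis, so they equal a polynomial $a(\theta)$. Order one therefore means that $a\varphi$ belongs to $\A_+$ or to $\A_-$ for some polynomial $a\ne0$. Write $\varphi=\varphi_++\varphi_-$, where $\varphi_+\in\A_+$ accounts for the positive jumps and $\varphi_-\in\A_-$ for the rest. Then $a\varphi\in\A_\pm$ if and only if $a\varphi_\mp$ is a polynomial. Hence $X$ has order one exactly when $\varphi_+$ or $\varphi_-$ is rational, which is the class of \cite{LM}.
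\end{remark}

\begin{remark}
Informally, \eqref{eq:F} says that the graph of $\varphi$ is the boundary of the surface $\{A_\pm=0\}$. Boundaries of complex curves are the subject of \cite{Wer,HL}, and Dolbeault and Henkin \cite{DH} detect them by a shock wave equation on a two-parameter family of lines; see also \cite{Wal}. Our use of the lines $p=q-c\theta$ is modelled on this idea. We do not use their theorems, as our curve is unbounded and merely continuous.
\end{remark}

The next two subsections prove that \eqref{eq:F} is necessary.

\subsection{Varying the service rate}
There is at most one $c$ for which $X^c$ is compound Poisson (or zero), and we shrink $I$ so as to exclude it. For all other $c$ we have $\p(X_t=ct)=0$ for almost every $t$, see \cite[Prop.\ I.15]{Ber}. The function $c\mapsto1-e^{-\theta(X_t-ct)^+}$ is Lipschitz with constant $|\theta|t$. By dominated convergence in \eqref{eq:Kplus}, $K_+$ is therefore continuously differentiable in $(q,c)\in\C_+\times I$ and holomorphic in $q$, with
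\begin{align*}
\partial_c\log K_+&=-\theta\int_0^\infty e^{-qt}\,\e\big(e^{-\theta X_t^c};X^c_t>0\big)\D t,\\
\partial_q\log K_+&=-\int_0^\infty e^{-qt}\,\e\big(1-e^{-\theta X_t^c};X^c_t>0\big)\D t.
\end{align*}
In terms of $\mathcal D:=\partial_c+\theta\partial_q$ this gives
\begin{equation}\label{eq:PDE}
\mathcal DK_+=-\theta\gamma K_+,\qquad\gamma(q,c):=\int_0^\infty e^{-qt}\,\p(X^c_t>0)\D t.
\end{equation}
The point is that this equation involves no function of $\theta$ other than $\theta$ itself.

\begin{prop}\label{prop:S}
Let $X$ be solvable. Then there are $c_1\in I$ and a non-zero function $S(q,\theta)$, rational in $\theta$ with coefficients holomorphic in $q\in\C_+$, such that
\[q\mapsto K_+(q,c_1,\theta)/S(q,\theta)\]
is rational for all $\theta\in\C_+$ outside a discrete set.
\end{prop}
\begin{proof}
Choose a transcendence basis $\theta,\xi_1,\dots,\xi_r$ of the field $\C(\theta,b_1,\dots,b_k)$, and a linear basis $u_1,\dots,u_d$ of this field over $\C(\theta,\xi)$. For each $q>0$ and $c\in I$ there are polynomials $P_j(\theta,y)$, $y\in\C^r$, not all zero, such that
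\begin{equation}\label{eq:rel}
K_+(q,c,\theta)\,P_0(\theta,\xi(\theta))=\sum_{j=1}^dP_j(\theta,\xi(\theta))\,u_j(\theta).
\end{equation}

We first make the $P_j$ depend regularly on $(q,c)$. By Lemma~\ref{lem:lin}(a), the set of $(q,c)$ for which \eqref{eq:rel} has a non-zero solution of degree at most $M$ is closed. By Baire's theorem it contains an open rectangle for some $M$. The determinants in the lemma are holomorphic in $q$, so after shrinking $I$ such a solution exists for all $(q,c)\in\C_+\times I$. Lemma~\ref{lem:lin}(b) now provides a solution whose coefficients are polynomials in finitely many values $K_+(q,c,\theta_k)$, and which is non-zero at some point $(q_1,c_1)$. These coefficients are continuously differentiable, and holomorphic in $q$. At $(q_1,c_1)$ we have $P_0\ne0$, because the $u_j$ are independent; hence also, say, $P_1\neq0$.

Apply $\mathcal D$ to \eqref{eq:rel}, use \eqref{eq:PDE}, multiply by $P_0$, and use \eqref{eq:rel} once more. This yields
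\[\sum_{j=1}^d\big(P_0\,\mathcal DP_j-P_j\,\mathcal DP_0+\theta\gamma P_0P_j\big)(\theta,\xi(\theta))\,u_j(\theta)=0.\]
Each bracket is a polynomial in $(\theta,y)$, and so must be the zero polynomial. In other words, $P_j(\theta,y)/P_0(\theta,y)$ solves \eqref{eq:PDE} for \emph{every} fixed $y\in\C^r$. Fix $y_0$ such that $(P_0P_1)(\cdot,y_0)\ne0$ at $(q_1,c_1)$, and put
\[S:=\frac{P_1(\theta,y_0)}{P_0(\theta,y_0)},\qquad f_{j,y}(q,c,\theta):=\frac{P_j(\theta,y)}{P_0(\theta,y)\,S}.\]
Then $\mathcal Df_{j,y}=0$, and $f_{j,y}$ is rational in $\theta$ of degree at most $2M$.

Consider any $(\theta_1,y)$ such that $P_0(\theta_1,y)\,(P_0P_1)(\theta_1,y_0)\ne0$ at $(q_1,c_1)$. Since $\mathcal Df_{j,y}=0$, near $(q_1,c_1,\theta_1)$ we have
\[f_{j,y}(q,c,\theta)=g(q-c\theta,\theta),\qquad\text{where }\ g(p,\theta):=f_{j,y}(p+c_1\theta,c_1,\theta)\]
is holomorphic. Take $c_2\neq c_1$ close to $c_1$, and use the linear coordinates $x_i=p+c_i\theta$, $i=1,2$. If $x_i$ is fixed, then $g=f_{j,y}(x_i,c_i,\theta)$ is rational of degree at most $2M$ in the other coordinate. By Lemma~\ref{lem:lin}(c) the function $g$ is rational, and hence so is $q\mapsto f_{j,y}(q,c_1,\theta_1)$.

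For $\theta_1\in\C_+$ outside a discrete set we may choose $y=\xi(\theta_1)$. Then \eqref{eq:rel} reads
\[K_+(q,c_1,\theta_1)/S=\sum_jf_{j,y}(q,c_1,\theta_1)\,u_j(\theta_1),\]
so $S$, taken at $c=c_1$, has the required property.
\end{proof}

\subsection{Constructing the polynomials}
By Remark~\ref{rem:order} we may absorb the drift into $X$ and assume that $c_1=0$; we drop $c$ from the notation. Let $\mathcal R_\pm$ consist of the functions in $\A_\pm$ divided by polynomials, and let $\mathcal N_\pm$ be the field of fractions of $\A_\pm$.

\begin{proof}[Proof that \eqref{eq:F} is necessary]
On a suitable open disc $\Delta\subset\C_+$ we can write
\[S(q,\theta)=s(q)\prod_k(\theta-\zeta_k(q))^{m_k},\qquad m_k\in\mathbb Z,\]
with $s$ and $\zeta_k$ holomorphic and $s$ zero-free. Factors with constant $\zeta_k$ may be omitted without affecting Proposition~\ref{prop:S}. The remaining $\zeta_k$ are open maps. After passing to a smaller disc, their values therefore lie in a compact set $Z$ that does not meet the axis. Define
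\[R_+:=K_+/S,\qquad R_-:=K_-S,\qquad\text{so that }\ R_+R_-=q-\varphi\ \text{ on the axis.}\]
For each $q\in\Delta$, both $R_\pm(q,\cdot)$ and $1/R_\pm(q,\cdot)$ belong to $\mathcal R_\pm$. For each $\theta\in\overline\C_\pm\setminus Z$, the function $R_\pm(\cdot,\theta)$ has neither zeros nor poles in $\Delta$.

\smallskip
\emph{Step 1: $R_\pm$ are rational in $q$ over $\mathcal N_\pm$.}
For some $M$, the function $R_+(\cdot,\theta)$ is rational of degree at most $M$ for uncountably many $\theta\in\C_+\setminus Z$. Apply Lemma~\ref{lem:lin} to the functions $q^i$ and $q^iR_+(q,\theta)$, $i\le M$, now with $\theta$ as the parameter. The determinants belong to $\mathcal R_+$ and have uncountably many zeros in $\C_+$, so they vanish identically. By part (b), $R_+$ is a ratio of polynomials in $q$ of degree at most $M$ with coefficients in $\mathcal R_+$. It follows that $R_-=(q-\varphi)/R_+$ is rational in $q$, of degree at most $M+1$, at almost every point of the axis. The corresponding determinants in $\mathcal R_-$ thus vanish identically, and part (b) applies to $R_-$ as well. We can therefore write
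\[R_+=h_+\frac{B_+}{C_+},\qquad R_-=h_-\frac{C_-}{B_-},\]
where $h_\pm\in\mathcal N_\pm$, and $B_\pm,C_\pm$ are coprime monic polynomials in $q$ over $\mathcal N_\pm$.

\smallskip
\emph{Step 2: one pair of polynomials agrees on the axis.}
We discard a discrete subset of each half-plane and a closed null subset of the axis. At the remaining points all coefficients are finite and continuous, and $h_\pm$ and the resultants of $B_\pm$ and $C_\pm$ are non-zero. At the remaining points of the axis,
\[B_+C_-=(q-\varphi)B_-C_+.\]
By coprimality $B_-$ divides $B_+$ and $C_+$ divides $C_-$, and the two quotients have product $q-\varphi$. Their degrees do not depend on $\theta$. Hence either $C_+=C_-$ at all these points, or $B_+=B_-$ at all these points.

\smallskip
\emph{Step 3: that pair is rational in $\theta$.}
Suppose that $C_+=C_-$ on the axis. Let $q_0$ be the centre and $\delta$ the radius of $\Delta$, and put
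\[v(q,\theta):=C_\pm(q,\theta)/C_\pm(q_0,\theta),\qquad\theta\in\C_\pm.\]
For $\theta\notin Z$ the zeros of $C_\pm(\cdot,\theta)$ are zeros or poles of $R_\pm(\cdot,\theta)$, and so lie outside $\Delta$. Therefore
\[|v(q,\theta)|\le(1+|q-q_0|/\delta)^{\deg C_+},\qquad\theta\notin Z.\]
Thus $v(q,\cdot)$ is meromorphic in both half-planes and bounded outside $Z$, and its two boundary values agree almost everywhere on the axis. By Morera's theorem and bounded convergence it is meromorphic in $\C$. Being bounded near infinity, it is rational.

Now $A_+:=vR_+$ and $A_-:=v/R_-$ are non-zero polynomials in $q$, and $A_+=(q-\varphi)A_-$ on the axis. Their values at each $q\in\Delta$ belong to $\mathcal R_\pm$, and by Lagrange interpolation so do their coefficients. Multiplying both by a suitable polynomial in $\theta$ gives \eqref{eq:F} with $\eps=1$.

If instead $B_+=B_-$ on the axis, define $v$ from $B_\pm$. The same argument applied to $A_+:=v/R_+$ and $A_-:=vR_-$ gives \eqref{eq:F} with $\eps=-1$.
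\end{proof}

\section{Pollaczek--Khinchine formulas with two-sided jumps}\label{sec:PK}
Adding negative jumps to an M/G/1 queue gives a queue with work removal, whose analysis leads to a Wiener--Hopf equation \cite{BB}. In this section we find a law for the negative jumps under which the equation can be solved, although neither side needs to have a rational transform.

\subsection{Products over roots}
For an integer $N\ge1$ and $\eta\ge0$, let $W_\eta$ be the complement in $\C$ of $\{(\eta-\theta)^{1/N}:\theta\in\C_-\}$, where the principal root is taken. In particular, $W_0=\{w:|\arg w|\ge\pi/(2N)\}\cup\{0\}$.

\begin{prop}\label{prop:roots}
Let $\Lambda$ be continuous and of at most polynomial growth on $W_\eta$, and holomorphic in its interior. If $\varphi(\theta)=\Lambda((\eta-\theta)^{1/N})$ on the axis, then \eqref{eq:F} holds with $\eps=1$ and
\begin{equation}\label{eq:Aplus}
A_+(p,\theta)=\prod_{w^N=\eta-\theta}\big(p-\Lambda(w)\big),
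\end{equation}
while $A_-$ is the same product with the principal root left out.
\end{prop}
\begin{proof}
For $\theta\in\C_+$ all $N$ roots lie in the interior of $W_\eta$, and for $\theta\in\C_-$ all but the principal one do. The coefficients of $A_\pm$ are symmetric functions of the values of $\Lambda$ at these roots, and hence belong to $\A_\pm$. On the axis the omitted factor is $p-\varphi(\theta)$.
\end{proof}

It remains to find such functions $\Lambda$ that come from a positive \levy measure.

\subsection{Arbitrary service times}
Fix $N\ge2$ and a measure $\Pi$ on $(0,\infty)$ with $m:=\int y\,\Pi(\D y)\in(0,\infty)$. Define the positive function
\[k_N(s):=\frac{\sin(\pi/N)}{N\pi}\,\frac{s^{1/N-2}}{s^{2/N}-2s^{1/N}\cos(\pi/N)+1},\qquad s>0.\]
Let $X=X'-X''$, where $X'$ and $X''$ are independent driftless subordinators with \levy measures
\begin{equation}\label{eq:model}
\Pi(\D x)\qquad\text{and}\qquad\Big(\int_0^\infty k_N(x/y)\,\frac{\Pi(\D y)}y\Big)\D x.
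\end{equation}
We shall see that $\e X_1''=(1-1/N)m$, so that $\e X_1=m/N$ and the load is $\varrho:=m/(Nc)$. Finally, put
\[\lambda(w):=\frac1N\sum_{k\ge N}\frac{w^k}{\Gamma(1+k/N)},\qquad\Lambda(w):=\int_0^\infty\lambda\big(wy^{1/N}\big)\Pi(\D y),\quad w\in W_0.\]

\begin{theorem}\label{thm:PK}
The process defined by \eqref{eq:model} is solvable. If $c>m/N$, then for $\theta>0$
\begin{equation}\label{eq:PK}
\e e^{-\theta Q_0}=\prod_{w^N=-\theta}\frac{(1-\varrho)c\theta}{c\theta+\Lambda(w)},\qquad\p(Q_0=0)=(1-\varrho)^N.
\end{equation}
Moreover, for $q>0$ the equation $\Lambda(w)=q+cw^N$ has exactly $N$ roots $w_1,\dots,w_N$ in $W_0$, counted with multiplicity. With $\Phi_k:=-w_k^N$,
\begin{equation}\label{eq:trans}
\e e^{-q\tau}=\prod_{k=1}^N\frac{(1-\varrho)c\,\Phi_k}q,\qquad
\e e^{-\theta\underline Q_{e_q}}=\e e^{-q\tau}\,\prod_{k=1}^N\frac\theta{\theta-\Phi_k}\prod_{w^N=-\theta}\Big(1-\frac q{c\theta+\Lambda(w)}\Big).
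\end{equation}
\end{theorem}
\begin{proof}
We use two standard properties of the Mittag-Leffler function $E(w):=\sum_{k\ge0}w^k/\Gamma(1+k/N)$, see \cite[Ch.\ 3]{GKMR}. First, $E$ is bounded on $W_0$. Second, $z\mapsto E(z^{1/N})$ has Laplace transform $s^{1/N-1}/(s^{1/N}-1)$. Inverting this transform, with the residue at $s=1$ and the jump across the negative half-line, gives
\begin{equation}\label{eq:ML}
\frac1NE(z^{1/N})=e^z-\int_0^\infty e^{-zs}\,s\,k_N(s)\D s,\qquad\Re z\ge0.
\end{equation}
At $z=0$ we find $\int s\,k_N(s)\D s=1-1/N$, which gives the stated value of $\e X''_1$. Integrating \eqref{eq:ML} from $0$ to $z$ yields
\begin{equation}\label{eq:lambda}
\lambda(z^{1/N})=e^z-1+\int_0^\infty(e^{-zs}-1)k_N(s)\D s,\qquad\Re z\ge0.
\end{equation}
Put $z=-\theta y$ and integrate with respect to $\Pi(\D y)$. By \eqref{eq:model}, the result is $\Lambda((-\theta)^{1/N})=\varphi(\theta)$ on the axis.

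The function $N\lambda-E$ is a polynomial of degree $N-1$. Hence $\lambda(w)/w^N$ is bounded on $W_0$, tends to $0$ at infinity there, and tends to $1/N$ at zero. By dominated convergence, $\Lambda$ is continuous on $W_0$ and holomorphic in its interior, with
\begin{equation}\label{eq:lim}
\Lambda(w)/w^N\to m/N\quad(w\to0),\qquad\Lambda(w)/w^N\to0\quad(w\to\infty).
\end{equation}
So Proposition~\ref{prop:roots} applies with $\eta=0$, and $X$ is solvable. By Theorem~\ref{thm:main}, for every $q\ge0$,
\[T_{q,c}(\theta)=\frac1{K_+(q,c,\theta)}\prod_{w^N=-\theta}\big(q-c\theta-\Lambda(w)\big)\]
is a polynomial. As $\theta\to\infty$, the product is asymptotic to $(-c\theta)^N$ and $1/K_+\le1$, so the degree is at most $N$.

For $q=0$, \eqref{eq:lim} shows that $T_{0,c}(\theta)\sim(-(1-\varrho)c\theta)^N$ as $\theta\downarrow0$. The two sides must then be equal. This proves the first formula in \eqref{eq:PK}, and letting $\theta\to\infty$ gives the second.

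Now let $q>0$. Since $X_t/t\to0$ a.s.\ as $t\downarrow0$, the supremum of $X^c$ over $[0,e_q]$ has an atom at zero. So $1/K_+$ has a positive limit as $\theta\to\infty$, and $T_{q,c}$ has degree exactly $N$. The function $q+cw^N-\Lambda(w)$ has real part at least $q$ on the boundary of $W_0$. In the interior, $w\mapsto-w^N$ is locally invertible. By Theorem~\ref{thm:main} and Proposition~\ref{prop:roots}, the zeros of this function in $W_0$ therefore correspond, with multiplicity, to the $N$ zeros of $T_{q,c}$. As $T_{q,c}(0)=q^N$, we obtain
\[T_{q,c}(\theta)=q^N\prod_{k=1}^N(1-\theta/\Phi_k).\]
Substitute this into \eqref{eq:IM}. Since $\e e^{-q\tau}=\p(\underline Q_{e_q}=0)$ is the limit of $\e e^{-\theta\underline Q_{e_q}}$ as $\theta\to\infty$, both formulas in \eqref{eq:trans} follow.
\end{proof}

For $N=1$ we have $k_1=0$, and \eqref{eq:PK} is the Pollaczek--Khinchine formula. For $N=2$ we have $\lambda(\pm\ii x)=\frac12(e^{-x^2}-1)\pm\ii\pi^{-1/2}(F(x)-x)$, which gives \eqref{eq:two}. For all $N\ge2$ the negative jumps have infinite activity, so $X$ is not of order one unless the exponent of $X'$ is rational. As in the M/G/1 queue, the probability of an empty system depends on $\Pi$ only through its mean.

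\begin{remark}
The negative jumps in \eqref{eq:model} have infinite variance, but solvability does not require this. Fix $\eta>0$, carry out the construction for $e^{-\eta y}\Pi(\D y)$, and tilt the resulting process by $e^{\eta X_t}$. The positive jumps then have \levy measure $\Pi$, and the density of the negative jumps is multiplied by $e^{-\eta|x|}$. By \eqref{eq:lambda} we have $|\lambda(z^{1/N})|\le2|z|e^{\Re z}$ for $\Re z\ge0$, so the function $\Lambda$ of the untilted process extends to $W_\eta$ with polynomial growth. Proposition~\ref{prop:roots}, applied to $\Lambda-\Lambda(\eta^{1/N})$, shows that the tilted process is solvable.
\end{remark}

\section{Some standard inputs}\label{sec:standard}
When $\varphi$ can be continued analytically, \eqref{eq:F} can be tested by counting branches. A similar count is used in \cite{PRY} for Cauchy integrals of algebraic functions.

Assume \eqref{eq:F}. For a holomorphic germ $g$ at a point of $\C_\pm$, let $\nu_\pm(g)$ be its multiplicity as a root of $A_\pm$, that is, the least $j\ge0$ with $\partial_p^jA_\pm(g(\theta),\theta)\not\equiv0$. This number does not change under analytic continuation within $\C_\pm$. For a germ at a point of the axis where $\varphi$ is analytic, both multiplicities are defined. They can be read off on the axis, since a continuous function on a closed half-disc that is holomorphic inside vanishes identically if it vanishes on a segment of the diameter. Hence \eqref{eq:F} gives
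\begin{equation}\label{eq:jump}
\nu_+(g)-\nu_-(g)=\eps\,\mathbf 1\{g=\varphi\}.
\end{equation}

\begin{prop}\label{prop:standard}
\begin{itemize}
\item[(i)] A stable process with \levy density $a_\pm|x|^{-1-\alpha}$ on $\pm x>0$, where $\alpha\in(0,2)$, is solvable if and only if for some $N\in\mathbb Z$
\begin{equation}\label{eq:doney}
a_+\sin((N-1)\pi\alpha)+a_-\sin(N\pi\alpha)=0\quad(\alpha\ne1),\qquad(N-1)a_+=Na_-\quad(\alpha=1).
\end{equation}
\item[(ii)] A process with \levy density $a_\pm e^{-\mu_\pm|x|}|x|^{-1-\alpha_\pm}$ on $\pm x>0$, where $a_\pm,\mu_\pm>0$ and $\alpha_\pm\in[0,2)$, is not solvable. This includes the variance gamma and CGMY processes.
\item[(iii)] A normal inverse Gaussian process, for which $\varphi(\theta)$ equals $-\delta\sqrt{(\mu_++\theta)(\mu_--\theta)}$ up to an affine term, with $\delta,\mu_\pm>0$, is not solvable.
\item[(iv)] If $\varphi$ extends meromorphically to $\C$, then $X$ is solvable only if it has order one.
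\end{itemize}
\end{prop}
\begin{proof}
By Remark~\ref{rem:order} we may ignore polynomial terms in $\varphi$.

(i) Let $g_\omega$, $\omega\in\R$, be the germ at $e^{\ii\omega}$ obtained by continuing $\varphi$ along the unit circle from $\omega=\pi/2$. With $\arg\theta$ near $\omega$, it equals
\[\Gamma(-\alpha)(a_++a_-e^{-\ii\pi\alpha})\theta^\alpha\quad(\alpha\neq1),\qquad\theta\big((a_+-a_-)\log\theta+\ii\pi a_-\big)\quad(\alpha=1).\]
On the lower half-axis, $\varphi$ is given by the same expressions with $\ii$ replaced by $-\ii$ and $\arg\theta=-\pi/2$. Comparing the two, we see that \eqref{eq:doney} states that $g_\omega=\varphi$ at $\omega=3\pi/2-2N\pi$.

Suppose that this holds with $N\ge1$. The map $\theta=-w^N$ identifies $W_0$ with the sector $3\pi/2-2N\pi\le\arg\theta\le\pi/2$, and Proposition~\ref{prop:roots} applies. If it holds with $N\le0$, then $-X$ satisfies \eqref{eq:doney} with $1-N$ in place of $N$.

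Conversely, suppose that \eqref{eq:F} holds but \eqref{eq:doney} fails for every $N$. By \eqref{eq:jump}, as $\omega$ increases the multiplicity of $g_\omega$ changes only at those $\omega\in\pi/2+2\pi\mathbb Z$ where $g_\omega=\varphi$, and each time by $-\eps$. If $\omega\mapsto g_\omega$ is periodic, this happens infinitely often, which is impossible for a bounded quantity. Otherwise it happens exactly once. Then infinitely many of the distinct germs $g_{2\pi j}$ are roots of $A_+$, which is again impossible.

(ii) Here $\varphi=f_0+h_0$, where $f_0$ is a non-zero multiple of $x^{\alpha_+}$, $\log x$ or $x\log x$ at $x=\mu_++\theta$, and $h_0$ is a function of the same kind at $x=\mu_--\theta$. Work with germs at $0$. A loop in $\C_-$ around $-\mu_+$ takes $f_0$ to some $f_1\ne f_0$, and a loop in $\C_+$ around $\mu_-$ takes $h_0$ to some $h_1\ne h_0$. Each loop leaves the branches of the other function unchanged. So $\nu_-(f_i+h_j)$ does not depend on $i$, and $\nu_+(f_i+h_j)$ does not depend on $j$. By \eqref{eq:jump},
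\[0=\sum_{i,j\in\{0,1\}}(-1)^{i+j}(\nu_+-\nu_-)(f_i+h_j)=\eps\big(1+\mathbf 1\{f_1+h_1=\varphi\}\big),\]
a contradiction.

(iii) Both loops take $\varphi$ to $-\varphi$. Thus $\nu_\pm(\varphi)=\nu_\pm(-\varphi)$, which contradicts \eqref{eq:jump}.

(iv) Say $\eps=1$. Then $A_+(\varphi(\theta),\theta)=0$ on the axis, and so in $\C_+$. If $a$ is the leading coefficient of $A_+$, then $a\varphi$ is a root of a monic polynomial over $\A_+$. It is therefore polynomially bounded, so $a\varphi\in\A_+$, and $X$ has order one by Remark~\ref{rem:order}.
\end{proof}

\begin{remark}
For $\alpha\ne1$, condition \eqref{eq:doney} describes Doney's classes \cite{Doney}. Thus finite product formulas for these classes survive the addition of a drift, which a queue requires. For example, let $\alpha=1+\beta$ with $0<\beta<1/N$, let $\e X_1=0$, and assume \eqref{eq:doney}. Put $b=\Gamma(-\alpha)|a_++a_-e^{\ii\pi\alpha}|$. Then for $c,\theta>0$,
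\[\e e^{-\theta Q_0}=\prod_{j=0}^{N-1}\Big(1+\frac bc\,\theta^\beta e^{\ii\pi\beta(N-1-2j)}\Big)^{-1}.\]
Indeed, the values of $\Lambda$ in \eqref{eq:Aplus} are $b\theta^\alpha e^{\ii\pi\beta(N-1-2j)}$. The polynomial $T_{0,c}$ has degree at most $N\alpha<N+1$ and is asymptotic to $(-c\theta)^N$ at zero, so it equals $(-c\theta)^N$.
\end{remark}

\section{Minimal workload and the residual life distribution}\label{sec:residual}
In this section we take $c=0$ and let $X$ drift to $-\infty$. It is shown in \cite[Sec.\ 5]{IM} that for spectrally one-sided input
\begin{equation}\label{eq:sp}
\lim_{q\downarrow0}\e\big(e^{-\theta\underline Q_{e_q}}\,|\,\tau>e_q\big)=\frac{1-\e e^{-\theta Q_0}}{\theta\,\e Q_0},\qquad\theta>0,
\end{equation}
and it is asked there which other processes have this property. In contrast with solvability, it extends to only one further family.

\begin{theorem}
Assume that $0<\e Q_0<\infty$. Then \eqref{eq:sp} holds if and only if $X$ has no negative jumps, or $X$ has no positive jumps, or $X$ is a compound Poisson process with exponential positive jumps minus an independent subordinator.
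\end{theorem}
\begin{proof}
Let $U(\D x):=\int_0^\infty\p(X_t\in\D x)\D t$ and $f(x):=\p(Q_0>x)$. According to \cite[Sec.\ 5]{IM}, the conditional transform in \eqref{eq:sp} equals $(e^{L_q(\theta)}-1)/(e^{L_q(0)}-1)$, where
\[L_q(\theta):=\log\frac{\ok(q,\theta)}{\ok(0,\theta)}=\int_0^\infty\frac{1-e^{-qt}}t\,\e\big(e^{-\theta X_t};X_t>0\big)\D t.\]
As $q\downarrow0$ we have $L_q(\theta)\to0$, while $L_q(\theta)/q$ increases to $\int_{(0,\infty)}e^{-\theta x}U(\D x)$. By transience, this integral is finite for $\theta>0$. Hence \eqref{eq:sp} is equivalent to
\begin{equation}\label{eq:Uf}
U(\D x)=Cf(x)\D x\ \text{ on }(0,\infty),\quad\text{for some }C\in(0,\infty).
\end{equation}

Let $V$ be the renewal measure of the descending ladder height, scaled to have Laplace transform $1/(\ok(0,0)\uk(0,\beta))$. The Wiener--Hopf factorization and monotone convergence give
\begin{equation}\label{eq:UV}
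U(\D x)=\int_{[0,\infty)}\p(Q_0-y\in\D x)\,V(\D y).
\end{equation}
The descending ladder height is not killed. Let $d$ be its drift and $H$ the tail of its \levy measure, in the same scaling; $H$ vanishes exactly when $X$ has no negative jumps. The convolution of $V$ with $d\,\delta_0(\D y)+H(y)\D y$ is Lebesgue measure on $[0,\infty)$. Convolving \eqref{eq:UV} with the reflection of $d\,\delta_0(\D y)+H(y)\D y$, we see that \eqref{eq:Uf} implies
\[f(x)=Cd\,f(x)+C\int_0^\infty f(x+y)H(y)\D y\qquad\text{for almost all }x>0.\]

Assume \eqref{eq:Uf}, and that $X$ has negative jumps. The integral is then positive for small $x$, so $Cd<1$. We apply the theorem of Lau and Rao \cite{LR}: if a locally integrable $f\ge0$ satisfies $f(x)=\int f(x+y)\sigma(\D y)$ almost everywhere on $(0,\infty)$, for a non-arithmetic $\sigma$-finite measure $\sigma$ on $(0,\infty)$, then $f$ is almost everywhere a multiple of an exponential function. Thus $f(x)=ae^{-\eta x}$ with $\eta>0$ and $a\in(0,1]$, that is,
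\[\e e^{-\theta Q_0}=\frac{\eta+(1-a)\theta}{\eta+\theta}.\]
Letting $q\downarrow0$ in \eqref{eq:WH} now shows that $(\eta+(1-a)\theta)\varphi(\theta)\in\A_-$. As in Remark~\ref{rem:order}, it follows that $(\eta+(1-a)\theta)\varphi_+(\theta)$ is a polynomial.

If $a=1$, there are no positive jumps. If $a<1$, their \levy density is a multiple of $e^{-\eta x/(1-a)}$. In that case the remaining part of $X$ has no positive jumps. Unless it is non-increasing, it enters $(0,\infty)$ immediately \cite[Thm.\ VII.1]{Ber}, and so does $X$. This would contradict $\p(Q_0=0)=1-a>0$, and necessity follows.

Conversely, if $X$ has no negative jumps, then $V$ is a multiple of Lebesgue measure and \eqref{eq:UV} reduces to \eqref{eq:Uf}. In the other two cases the overall supremum of $X$ is exponential, or a geometric sum of identically distributed exponential variables, so that $f(x)=ae^{-\eta x}$. By \eqref{eq:UV}, $U$ then has density $f(x)\,\eta\int e^{-\eta y}V(\D y)$ on $(0,\infty)$, which is \eqref{eq:Uf}.
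\end{proof}

If $\e Q_0=\infty$, the right-hand side of \eqref{eq:sp} is read as zero. The first step of the proof shows that \eqref{eq:sp} then holds exactly when $U(0,\infty)=\infty$.

\vspace{3mm}

Several questions remain. Theorem~\ref{thm:main} needs an interval of service rates: for the difference of two Poisson processes, $K_+(q,0,\cdot)$ is rational in $e^{-\theta}$, and yet the process is not solvable, by Proposition~\ref{prop:standard}(iv). We do not know the right criterion for a single rate. Nor do we have a description of all \levy measures of a given order $N\ge2$. Finally, the formula $\p(Q_0=0)=(1-\varrho)^N$ calls for a pathwise explanation, in the spirit of the ballot theorem.

\end{document}
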